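\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Gap-Dependent Regret in Inverse Linear Optimization:\\
A Short Proof via a Non-Negative Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the gap-dependent regret bound of
\citet{SBT25} for online inverse linear optimization. Their theorem states that
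Follow-The-Regularized-Leader (FTRL) incurs a cumulative total loss of $O(1/\Delta^2)$, for
every time horizon, when the agent's decision problems have gap $\Delta$. We observe that the
function FTRL minimizes, once shifted by a suitable constant, never becomes negative. This
follows by induction from a single use of the AM--GM inequality, and it replaces the regret
decomposition, the two stability estimates, and the summation lemma of the original proof.
We recover the theorem with the same algorithm, assumptions, and constant. The argument also
gives the sharper rate $O(1/\Delta)$.
\end{abstract}

\section{Introduction}
Inverse linear optimization asks for the linear objective behind a sequence of observed
decisions. In the online version due to \citet{BPS17}, an \emph{agent} with a hidden objective
vector $c^*\in\R^n$ picks, in each round $t=1,\dots,T$, a solution $x_t$ of
\begin{equation}\label{eq:problem}
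  \mathrm{maximize}\;\;\inpr{c^*,x}\qquad\mathrm{subject~to}\;\;x\in X_t .
\end{equation}
Before seeing $(X_t,x_t)$, a learner announces a prediction $\hat c_t$ of $c^*$, which
recommends an action $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$. The learner is charged
the cumulative \emph{total loss}
\begin{equation}\label{eq:regret}
  R_T\coloneqq\sum_{t=1}^T\bigl(
  \underbrace{\inpr{\hat c_t,\hat x_t-x_t}}_{\text{suboptimality loss}}
  +\underbrace{\inpr{c^*,x_t-\hat x_t}}_{\text{estimate loss}}\bigr)
  =\sum_{t=1}^T\inpr{g_t,\hat c_t-c^*},
  \qquad g_t\coloneqq\hat x_t-x_t .
\end{equation}
The last expression is a regret against linear losses, so online learning yields
$R_T=O(\sqrt T)$. The main theorem of \citet[Theorem~5.2]{SBT25} removes the dependence on
$T$: if the problems~\eqref{eq:problem} have gap $\Delta$, then FTRL attains
$R_T=O(1/\Delta^2)$ without being told $\Delta$.

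Most of the work in their proof goes into an adaptive regret bound for FTRL (their
Proposition~4.1, proved in their Appendix~A). The obstacle is that the regularization weight
$\beta_t$ is chosen before $g_t$ is revealed. The usual per-round estimate, of order
$\norm{g_t}^2/\beta_t$, can therefore be arbitrarily large, and it is infinite at the first
mistake. The proof below never forms this ratio.

\subsection{Our Contributions}
\textbf{A proof by one invariant.}
We show that the shifted FTRL objective is non-negative on the whole prediction space in every
round (Lemma~\ref{lem:invariant}). Evaluating it at $c^*$ and applying the gap condition proves
the theorem. The only fact needed from convex analysis is that a strongly convex function grows
quadratically around its minimizer, and we include its two-line proof.

\textbf{A sharper dependence on the gap.}
On the way to the original bound, we obtain $R_T=O(1/\Delta)$ for the same algorithm
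(Theorem~\ref{thm:main}). A standard example shows that this is the best possible
dimension-free rate (Section~\ref{sec:tight}).

\subsection{Related Work}
\textbf{Inverse optimization.}
Horizon-free bounds are now known without any gap. On the Euclidean ball, the cumulative
estimate loss can be made $O(n)$ \citep{Cai26} and even $O(\sqrt n)$
\citep{Sakaue26,Gupta26,Zhou26}. These bounds depend on the dimension and concern other
algorithms. Closer to our setting, \citet{Kitaoka26} bounds the total loss by $O(1/\gamma)$ for
Euclidean gradient descent that skips mistake-free rounds, where $\gamma$ is a margin in
objective value. That result does not cover FTRL with a general regularizer, nor the gap
condition used here, which lets competing actions be arbitrarily close to the optimal one.

\textbf{Margins and self-bounding.}
Comparing a linear lower bound, supplied by a margin, with a square-root upper bound goes back
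to the perceptron analysis of \citet{Novikoff62}; see \citet{Sun23} for a perceptron method for
inverse linear programming. In regret analysis, this is known as the self-bounding technique
\citep{Gaillard14}. \citet{SBT25} finish their proof in this way, and we keep that step.

\textbf{Adaptive online learning.}
The algorithm is an instance of SOLO FTRL \citep{OP18}. The analysis in \citet{SBT25} extends
that of AdaHedge \citep{deRooij14} as presented by \citet[Section~7.6]{Orabona23}. Our induction
draws on two earlier ideas. Maintaining a lower bound on the minimum of a regularized model is
the principle of estimate sequences \citep[Section~2.2]{Nesterov04}. Paying for each round's
error with the increase in the regularization weight underlies AdaHedge and the balance equation
of \citet[Section~3.1.2]{Rodomanov24}; the latter also use the diameter to pass between
consecutive weights in a Euclidean gradient method. What we add is an arrangement of these ideas
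that settles the given FTRL rule with one inequality.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.}
We measure actions in an arbitrary norm $\norm{\cdot}$ on $\R^n$ and predictions in its dual
$\norm{\cdot}_\star$, so that $|\inpr{g,c}|\le\norm{g}\norm{c}_\star$.

\subsection{Problem Setting}
We work under the assumptions of \citet{SBT25}. Each $X_t\subseteq\R^n$ is non-empty and
compact, possibly non-convex, and has diameter at most $K$. Predictions come from a closed
convex set $\Theta\ni c^*$. The regularizer $\psi\colon\Theta\to\R$ is $\lambda$-strongly convex
for some $\lambda>0$, that is,
\begin{equation}\label{eq:sc}
  \psi((1-s)c'+sc)\le(1-s)\psi(c')+s\psi(c)-\frac\lambda2s(1-s)\norm{c-c'}_\star^2
\end{equation}
for all $c,c'\in\Theta$ and $s\in[0,1]$. A constant $B>0$ satisfies
\begin{equation}\label{eq:B}
  2^{5/2}\lambda\norm{c-c'}_\star^2\le B^2
  \quad\text{and}\quad
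  \psi(c)-\psi(c')\le B^2
  \qquad\text{for all }c,c'\in\Theta .
\end{equation}
They also take $\psi$ to be differentiable. We only need it to be lower semi-continuous, so
that the minima below are attained.

\subsection{Follow-The-Regularized-Leader}
The learner runs Algorithm~\ref{alg:ftrl} with the weights of \citet{SBT25},
\begin{equation}\label{eq:beta}
  \beta_t=\frac{2^{1/4}}{B}\sqrt{\frac1\lambda\sum_{i=1}^{t-1}\norm{g_i}^2},
  \qquad t=1,\dots,T+1 .
\end{equation}
Ties may be broken in any way. This includes their convention of starting anywhere in $\Theta$
and repeating the prediction after a round with $g_t=0$.

\begin{algorithm}[ht]
\caption{FTRL \citep[Algorithm~1]{SBT25}}\label{alg:ftrl}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \State Predict $\hat c_t\in\argmin_{c\in\Theta}\;\beta_t\psi(c)+\sum_{i=1}^{t-1}\inpr{g_i,c}$.
  \State Receive $(X_t,x_t)$, choose $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$, and let
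  $g_t=\hat x_t-x_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

We will use the following textbook property.

\begin{proposition}\label{prop:growth}
Let $\beta\ge0$, let $F$ be the sum of $\beta\psi$ and an affine function, and let $\hat c$
minimize $F$ over $\Theta$. Then
$F(c)\ge F(\hat c)+\frac{\lambda\beta}{2}\norm{c-\hat c}_\star^2$ for all $c\in\Theta$.
\end{proposition}
\begin{proof}
For $s\in(0,1]$, minimality and~\eqref{eq:sc} give
\[
  0\le\frac{F((1-s)\hat c+sc)-F(\hat c)}{s}
  \le F(c)-F(\hat c)-(1-s)\frac{\lambda\beta}{2}\norm{c-\hat c}_\star^2 .
\]
Let $s\to0$.
\end{proof}

\section{Gap-Dependent Bound on Total Loss}
We begin with the condition on the agent's problems.

\begin{definition}[{$\Delta$-gap condition; \citealp[Definition~5.1]{SBT25}}]\label{def:gap}
Let $\Delta>0$. Problem~\eqref{eq:problem} satisfies the \emph{$\Delta$-gap condition} if its
optimal solution $x$ obeys $\inpr{c^*,x-\hat x}\ge\Delta\norm{x-\hat x}$ for all
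$\hat x\in X_t$.
\end{definition}

In the following theorem, the second term of the minimum is exactly the bound of
\citet[Theorem~5.2]{SBT25}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, suppose that in every round
problem~\eqref{eq:problem} satisfies the $\Delta$-gap condition and $x_t$ is its optimal
solution. Then Algorithm~\ref{alg:ftrl} with the weights~\eqref{eq:beta} satisfies
\[
  R_T\le\min\left\{\frac{2^{5/2}KB^2}{\lambda\Delta},\;
  \frac{2^{5/4}KB^3}{\lambda^{3/2}\Delta^2}\right\}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
Adding a constant to $\psi$ changes neither the algorithm nor the assumptions, so
by~\eqref{eq:B} we may assume $B^2\le\psi\le2B^2$ on $\Theta$. Define
\[
  F_t(c)\coloneqq\beta_t\psi(c)+\sum_{i=1}^{t-1}\inpr{g_i,c-\hat c_i}.
\]
This differs from the objective in Algorithm~\ref{alg:ftrl} by a constant, so $\hat c_t$
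minimizes $F_t$ over $\Theta$.

\begin{lemma}\label{lem:invariant}
For $t=1,\dots,T+1$, we have $F_t\ge0$ on $\Theta$.
\end{lemma}
\begin{proof}
We have $F_1=0$. Suppose $F_t\ge0$, fix $c\in\Theta$, and write $d=\norm{c-\hat c_t}_\star$ and
$\delta=\beta_{t+1}-\beta_t\ge0$. By Proposition~\ref{prop:growth}, $F_t(\hat c_t)\ge0$, and
$\psi\ge B^2$,
\[
  F_{t+1}(c)=F_t(c)+\delta\psi(c)+\inpr{g_t,c-\hat c_t}
  \ge\frac{\lambda\beta_t}{2}d^2+B^2\delta-d\norm{g_t}.
\]
By~\eqref{eq:beta}, $\norm{g_t}^2=\frac{\lambda B^2}{\sqrt2}(2\beta_t+\delta)\delta$. Hence the
AM--GM inequality gives
\[
  d\norm{g_t}
  =2\sqrt{\frac{\lambda d^2(2\beta_t+\delta)}{4}\cdot\frac{B^2\delta}{\sqrt2}}
  \le\frac{\lambda\beta_t}{2}d^2+\left(\frac{\lambda d^2}{4}+\frac{B^2}{\sqrt2}\right)\delta
  \le\frac{\lambda\beta_t}{2}d^2+B^2\delta,
\]
where the last step uses $\lambda d^2\le B^2$ from~\eqref{eq:B} and
$\frac14+\frac1{\sqrt2}<1$. Thus $F_{t+1}(c)\ge0$.
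\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $R_T>0$. The optimality of $\hat x_t$ for $\hat c_t$ gives
$\inpr{g_t,\hat c_t}\ge0$, and the gap condition gives $-\inpr{g_t,c^*}\ge\Delta\norm{g_t}$.
Therefore,
\begin{equation}\label{eq:margin}
  \Delta\norm{g_t}\le\inpr{g_t,\hat c_t-c^*}.
\end{equation}
The inequality $F_{T+1}(c^*)\ge0$ says that $R_T\le\beta_{T+1}\psi(c^*)\le2B^2\beta_{T+1}$.
Squaring, and then using \eqref{eq:beta}, $\norm{g_t}\le K$, and~\eqref{eq:margin}, we obtain
\[
  R_T^2\le\frac{2^{5/2}B^2}{\lambda}\sum_{t=1}^T\norm{g_t}^2
  \le\frac{2^{5/2}KB^2}{\lambda}\sum_{t=1}^T\norm{g_t}
  \le\frac{2^{5/2}KB^2}{\lambda\Delta}R_T .
\]
Dividing by $R_T$ proves the first bound. Since $R_T>0$, some $g_t$ is non-zero, and for this
$t$, \eqref{eq:margin} and~\eqref{eq:B} give
$\Delta\le\norm{\hat c_t-c^*}_\star\le B/(2^{5/4}\sqrt\lambda)$. Multiplying the first bound by
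$B/(2^{5/4}\sqrt\lambda\,\Delta)\ge1$ yields the second.
\end{proof}

\subsection{Discussion on the Difference from Previous Proofs}
The proof of \citet{SBT25} starts from the FTRL regret identity \citep[Lemma~7.1]{Orabona23}
and estimates each per-round term twice, once by a stability lemma
\citep[Lemma~7.8]{Orabona23} and once by the diameter. It merges the two estimates through a
harmonic mean and sums the result by an integral comparison \citep[Lemma~4.13]{Orabona23}. The
earlier proof of \citet[Theorem~1]{OP18} also derives two estimates, by way of Fenchel
conjugates, and sums their minimum through a case analysis.

Lemma~\ref{lem:invariant} needs none of these steps. The new linear term lowers the objective
by at most $d\norm{g_t}$, and two quantities are available to pay for this: the existing
curvature $\lambda\beta_td^2/2$ and the new regularization $B^2\delta$. Using them together
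treats large and small $\norm{g_t}$ alike, including the case $\beta_t=0$. No error is left to
be summed, and $\hat c_t$ is never compared with $\hat c_{t+1}$.

Nothing is lost by this shortcut. The lemma holds for arbitrary vectors $g_t$, and its
consequence
\[
  R_T\le2B^2\beta_{T+1}=2^{5/4}B\sqrt{\frac1\lambda\sum_{t=1}^T\norm{g_t}^2}
\]
is \citet[Proposition~4.1]{SBT25} with the same constant. The gain from $1/\Delta^2$ to
$1/\Delta$ has a separate source: their Lemma~5.3 squares~\eqref{eq:margin}, whereas we sum it
as it stands, as in the perceptron analysis.

\subsection{Discussion on the Dependence on $\Delta$}\label{sec:tight}
The familiar construction with one fresh coordinate per round \citep[cf.][]{SJ12} shows that
the rate $1/\Delta$ cannot be improved without dependence on the dimension. Let both norms be
Euclidean, let $\Theta$ be the unit ball, and take $T=n$ and $X_t=\{\pm\frac K2e_t\}$, where
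$e_t$ is the $t$th standard basis vector. Consider any deterministic learner whose tie-breaking
for $\hat x_t$ does not look at $x_t$. Let $x_t=-\hat x_t=\sigma_t\frac K2e_t$ with
$\sigma_t\in\{\pm1\}$, and set $c^*=(\sigma_1,\dots,\sigma_n)/\sqrt n$.

Every $x_t$ is then optimal for $c^*$, and the gap condition holds with $\Delta=1/\sqrt n$.
Each round has estimate loss $K/\sqrt n$ and non-negative suboptimality loss, so
$R_T\ge K/\Delta$. On the same instance, Theorem~\ref{thm:main} with
$\psi=\frac12\norm{\cdot}_2^2$, $\lambda=1$, and $B^2=2^{9/2}$ gives $R_T\le128K/\Delta$ for
Algorithm~\ref{alg:ftrl}.

\section{Conclusion}
We have derived the gap-dependent bound of \citet{SBT25}, together with its sharpening to
$O(1/\Delta)$, from the non-negativity of the shifted FTRL objective. It would be interesting to
know whether a similar invariant can shorten the analyses of the matrix-based methods that attain
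horizon-free regret without a gap.

\end{document}
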